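# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR ESTIMATES OF BAYES FACTORS FROM GEOMETRICALLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Doss (2010) proposed two estimates of a Bayes factor, one of them using control variates. They are based on independent Markov chains for several posteriors whose ratios of normalizing constants are known. He showed that both are asymptotically normal under geometric ergodicity, a $2+\epsilon$ moment condition and, for the control variates, a nonsingularity condition. We obtain both assertions from one exact least squares identity. The only Markov chain result needed is the scalar central limit theorem, which the original proof also uses. A short argument with random signs allows the sampling proportions to converge to positive limits at any rate; the original proof identifies them with their limits. The same method applies when the ratios are replaced by asymptotically normal estimates from an independent run of comparable or greater length.

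*Key words and phrases:* Bayes factors, central limit theorem, control variates, least squares, Markov chain Monte Carlo, uniform boundedness.

## 1. Introduction

Suppose that data $y$ have likelihood $\ell_y(\theta)$, and that many priors $\nu_h$ are to be compared through the Bayes factors $B(h,h_1)=m_h/m_{h_1}$, where $m_h=\int\ell_y(\theta)\nu_h(\theta)\,d\theta$. Doss (2010) showed how to estimate these from Markov chains run at only $k$ values $h_1,\ldots,h_k$. His estimate $\hat B$ is the average, over the pooled chains, of an importance weight $Y$. His estimate $\hat B_{\rm reg}$ is the intercept in the regression of $Y$ on $k-1$ control variates. His Theorem 1 says that both are asymptotically normal if the chains are geometrically ergodic, $Y$ has a moment of order $2+\epsilon$, and the predictors are not collinear. Our purpose is to give a simpler proof of this theorem.

The original proof goes through an auxiliary estimate. It first uses a strong law to find the limits of the fitted slopes. It then proves a central limit theorem for the estimate that uses these limits, identifies the centering constant by another passage to the limit, and shows that the auxiliary estimate is close to $\hat B_{\rm reg}$. A separate argument handles $\hat B$.

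To see how these steps can be avoided, let $\boldsymbol Z$ be the vector of predictors, with the constant $1$ in the first position, and let $\boldsymbol u=(1,0,\ldots,0)'$. Let $e$ be the residual from the *population* regression of $Y$ on $\boldsymbol Z$. The intercept of that regression is the Bayes factor itself, so the normal equations give
$$
\hat B_{\rm reg}-B(h,h_1)=\boldsymbol u'\,[\text{average of }\boldsymbol Z\boldsymbol Z']^{-1}\,[\text{average of }\boldsymbol Ze]. \tag{1.1}
$$
The last average is already centered. The row vector multiplying it tends to $\boldsymbol u'$, because the control variates have mean zero. The limit distribution can therefore be read off from the first coordinate, and $\hat B$ is just the case $\boldsymbol Z=(1)$. Identities such as (1.1) are classical in regression (White (1980)), and Portier and Segers (2019) use this point of view for control variates with i.i.d. samples.

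There is one further issue. The functions $Y$ and $\boldsymbol Z$ involve the proportions of the sample taken from the different chains, so they change with the sample size. Doss (2010) notes this and identifies the proportions with their limits, without giving an argument. We supply one, which takes a paragraph and needs no mixing inequalities.

Section 2 defines the estimates and states the theorem. Section 3 illustrates the method on the two-stage estimates of Buta and Doss (2011). Section 4 discusses earlier work, and the Appendix contains the complete proofs.

## 2. The Estimates and Their Limit Distributions

Fix $h$ and write $B=B(h,h_1)$. All marginal likelihoods are finite and positive, and the ratios $d_s=m_{h_s}/m_{h_1}$ are known. For $l=1,\ldots,k$, let $\theta^{(l)}_1,\theta^{(l)}_2,\ldots$ be a Markov chain whose invariant density is the posterior $\nu_{h_l,y}=\ell_y\nu_{h_l}/m_{h_l}$. The chains are independent, with arbitrary initial distributions. We use $n_l$ values from chain $l$, where $n=\sum_ln_l\to\infty$ and $n_l/n\to a_l>0$. The symbols $E_l$, ${\rm Var}_l$ and ${\rm Cov}_l$ refer to chain $l$ in stationarity.

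We work on the set where $\sum_s\nu_{h_s}>0$, and assume that $\nu_{h,y}$ gives this set probability one. This is the usual support requirement of importance sampling. It is implicit in Doss (2010), and without it $\hat B$ is inconsistent.

### 2.1. The estimates as intercepts

Let $D=\sum_{s=1}^ka_s\nu_{h_s}/d_s$, and define
$$
Y=\frac{\nu_h}{D},\qquad Z^{(1)}=1,\qquad Z^{(j)}=\frac{\nu_{h_j}/d_j-\nu_{h_1}}{D},\quad j=2,\ldots,k. \tag{2.1}
$$
Put $\boldsymbol Z=(Z^{(1)},\ldots,Z^{(k)})'$ and $Pg=\sum_la_lE_lg$. We write $D_n$, $Y_n$, $\boldsymbol Z_n$ and $P_n$ for the same objects with $n_l/n$ in place of $a_l$. The mixtures $P$ and $P_n$ have densities $\ell_yD/m_{h_1}$ and $\ell_yD_n/m_{h_1}$, so the denominators in (2.1) cancel on integration, and
$$
PY=P_nY_n=B,\qquad P\boldsymbol Z=P_n\boldsymbol Z_n=\boldsymbol u. \tag{2.2}
$$

Denote the pooled average by
$$
\hat P_ng=\frac1n\sum_{l=1}^k\sum_{i=1}^{n_l}g(\theta_i^{(l)}).
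$$
The two estimates are $\hat B=\hat P_nY_n$ and $\hat B_{\rm reg}=\boldsymbol u'\hat{\boldsymbol\beta}$, where $\hat{\boldsymbol\beta}$ solves the normal equations
$$
\hat P_n(\boldsymbol Z_n\boldsymbol Z_n')\,\hat{\boldsymbol\beta}=\hat P_n(\boldsymbol Z_nY_n). \tag{2.3}
$$
If the matrix is singular, any solution may be used. If the constant is the only predictor retained, the solution of (2.3) is $\hat B$.

### 2.2. Asymptotic normality

Let $\boldsymbol R=P(\boldsymbol Z\boldsymbol Z')$. The conditions are those of Doss (2010).

**A1** Each of the $k$ chains is geometrically ergodic (which, as usual, includes Harris ergodicity).

**A2** For each $l$, $E_lY^{2+\epsilon}<\infty$ for some $\epsilon>0$.

**A3** $\boldsymbol R$ is invertible.

To describe the limits, let
$$
v(g)=\sum_{l=1}^ka_lv_l(g),\qquad v_l(g)={\rm Var}_l\big(g(\theta^{(l)}_1)\big)+2\sum_{i=1}^\infty{\rm Cov}_l\big(g(\theta^{(l)}_1),g(\theta^{(l)}_{1+i})\big).
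$$
Under A3, let $\boldsymbol\beta=(\beta_1,\ldots,\beta_k)'=\boldsymbol R^{-1}P(\boldsymbol ZY)$ and $U=Y-\sum_{j\ge2}\beta_jZ^{(j)}$. The variances in equations (A.9) and (A.7) of Doss (2010) are then $\tau^2(h)=v(Y)$ and $\sigma^2(h)=v(U)$. A normal distribution with variance zero is understood to be a point mass.

**Theorem 1** (Doss (2010))**.** *In the setting above, A1 and A2 imply*
$$
n^{1/2}(\hat B-B)\xrightarrow{d}\mathcal N\big(0,\tau^2(h)\big).
$$
*If A3 also holds, then*
$$
n^{1/2}(\hat B_{\rm reg}-B)\xrightarrow{d}\mathcal N\big(0,\sigma^2(h)\big).
$$

## 3. Illustration

In practice $\boldsymbol d=(d_2,\ldots,d_k)'$ is estimated from a preliminary run of total length $N$. Conditional on that run, the error in $\boldsymbol d$ is one more small nonrandom change in the functions (2.1). Since our proof already allows such changes, it also yields Theorems 1 and 2 of Buta and Doss (2011).

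**Corollary 1.** *Let $\hat{\boldsymbol d}$ have positive entries and be independent of the chains of Section 2. Suppose that $N^{1/2}(\hat{\boldsymbol d}-\boldsymbol d)\xrightarrow{d}\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$ and $n/N\to q\in[0,\infty)$. If the estimates are computed with $\hat{\boldsymbol d}$ in place of $\boldsymbol d$, then the two assertions of Theorem 1 hold, under their respective conditions, with variances*
$$
\tau^2(h)+q\,\boldsymbol c'\boldsymbol\Sigma\boldsymbol c\qquad\text{and}\qquad\sigma^2(h)+q\,\boldsymbol w'\boldsymbol\Sigma\boldsymbol w,
$$
*where*
$$
c_t=\frac{a_tE_tY}{d_t},\qquad w_t=\frac{a_tB+\beta_t}{d_t},\qquad t=2,\ldots,k. \tag{3.1}
$$

Equation (2.20) of Buta and Doss (2011) expresses each $w_t$ through $k$ integrals. Formula (3.1) shows that it can be read directly from the regression coefficients.

As a check, take $h=h_t$ with $t\ge2$. Then $U$ is constant, $B=d_t$, and $\beta_j=d_t\{I(j=t)-a_j\}$ for $j\ge2$. The second variance reduces to $q\Sigma_{tt}$, as it should, since the regression estimate is then $\hat d_t$.

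## 4. Discussion

The proof in Doss (2010) is the simplest earlier proof of the whole of Theorem 1 known to us. It follows a standard plan for control variates, in which one shows that consistently estimated slopes are as good as their limits; see also Glynn and Szechtman (2002). Our proof shares with it the Markov chain central limit theorem, the convergence of the Gram matrix, and Slutsky's theorem. It does without the strong law, the convergence of the fitted slopes, the auxiliary estimate, the limiting argument for the centering, and the second proof for $\hat B$. If one identifies $n_l/n$ with $a_l$, as the original does, then the random signs and the convergence statements (A.2) below are not needed either.

The regression estimate for mixture importance sampling is due to Owen and Zhou (2000), and Tan (2004) relates it to maximum likelihood. For i.i.d. samples, Portier and Segers (2019) show that the error of the least squares intercept is asymptotically the average of the population residual, even when the number of control variates grows, subject to a leverage condition. We claim no novelty for this algebra. Our contribution is to apply it under the mixture $P_n$, where it gives exact centering for both estimates, and to combine it with Lemma 1 below.

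The choice of $P_n$ matters. If $Y_n$ were simply replaced by $Y$, the centering would shift by $\sum_l(n_l/n-a_l)E_lY$, which need not be $o(n^{-1/2})$. Roy, Tan and Flegal (2018), who treat an estimate without control variates under polynomial ergodicity, do not meet this issue because they fix the mixture weights and reweight the chains. Li, Tan and Chen (2013) study proportions chosen from a pilot sample, under independent sampling.

The second half of Lemma 1 is an instance of the uniform boundedness principle of Banach and Steinhaus (1927), in its form for convergence in probability. Our direct proof combines the inequality $\max(|x+z|,|x-z|)\ge|z|$, on which Sokal (2011) bases his proof of that principle, with the familiar device of random signs (see, for example, Stein (1961)).

Conditions A1 and A2 enter only through the central limit theorem for fixed functions bounded by a multiple of $1+Y$. They can therefore be replaced by any conditions giving that conclusion, such as those in Theorem 9 of Jones (2004).

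## Appendix: Proofs of Theorem 1 and Corollary 1

We use the following classical result (Ibragimov and Linnik (1971), Chan and Geyer (1994)), in the form given in Corollary 2 of Jones (2004). If chain $l$ is geometrically ergodic and $E_l|g|^{2+\epsilon}<\infty$ for some $\epsilon>0$, then $v_l(g)$ is finite and, for every initial distribution,
$$
m^{-1/2}\sum_{i=1}^m\big\{g(\theta_i^{(l)})-E_lg\big\}\xrightarrow{d}\mathcal N\big(0,v_l(g)\big)\qquad\text{as }m\to\infty. \tag{A.1}
$$

Let $G_n=n^{1/2}(\hat P_n-P_n)$. For measurable $g$, let $\|g\|=\sup_\theta|g(\theta)|/(1+Y(\theta))$. For functions, $g_n\to g$ will mean that $\|g\|<\infty$ and $\|g_n-g\|\to0$. This implies $P_ng_n\to Pg$, because each $E_lY$ is finite.

The ratio $D_n/D$ is a convex combination of the numbers $n_s/(na_s)$, so it tends to $1$ uniformly. Also $|Z^{(j)}|\le1/\min_sa_s$. Hence, entry by entry,
$$
\boldsymbol Z_n\boldsymbol Z_n'\to\boldsymbol Z\boldsymbol Z',\qquad\boldsymbol Z_nY_n\to\boldsymbol ZY. \tag{A.2}
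$$

**Lemma 1.** *Assume A1 and A2. If $g_n\to g$, then $G_ng_n\xrightarrow{d}\mathcal N(0,v(g))$. In particular, $\hat P_ng_n\to Pg$ in probability.*

*Proof.* For a fixed $g$ with $\|g\|<\infty$, the variable $G_ng$ is a sum of $k$ independent terms. The $l$th is $(n_l/n)^{1/2}$ times the left side of (A.1) with $m=n_l$. Thus $G_ng\xrightarrow{d}\mathcal N(0,v(g))$.

It remains to show that $G_nf_n\to0$ in probability, where $f_n=g_n-g$. If this fails, there are $\delta>0$ and $n(1)<n(2)<\cdots$ with
$$
\Pr\big(|G_{n(j)}f_{n(j)}|>\delta\big)>\delta\qquad\text{and}\qquad\|f_{n(j)}\|\le4^{-j}.
$$
Take i.i.d. fair signs $\eta_1,\eta_2,\ldots$, independent of the chains, and put $F=\sum_j\eta_j2^jf_{n(j)}$, so that $\|F\|\le1$. Reversing $\eta_j$ moves $2^{-j}G_{n(j)}F$ by a distance $2|G_{n(j)}f_{n(j)}|$. Hence at least one of the two values of $\eta_j$ makes $|2^{-j}G_{n(j)}F|\ge|G_{n(j)}f_{n(j)}|$, and so
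$$
\Pr\big(|G_{n(j)}F|>2^j\delta\big)>\delta/2\qquad\text{for all }j.
$$
But given the signs, $F$ is a fixed function, so by the first paragraph the conditional probability of this event tends to $0$. Bounded convergence gives a contradiction. $\square$

*Proof of Theorem 1.* By (A.2) and A3, the population coefficient
$$
\boldsymbol\beta_n=[P_n(\boldsymbol Z_n\boldsymbol Z_n')]^{-1}P_n(\boldsymbol Z_nY_n)
$$
exists for large $n$ and tends to $\boldsymbol\beta$. Its residual $e_n=Y_n-\boldsymbol Z_n'\boldsymbol\beta_n$ satisfies $P_n(\boldsymbol Z_ne_n)=\boldsymbol 0$. By (2.2), the first coordinate of this equation says that $\boldsymbol u'\boldsymbol\beta_n=B$. So whenever $\hat{\boldsymbol R}=\hat P_n(\boldsymbol Z_n\boldsymbol Z_n')$ is invertible, (2.3) gives
$$
n^{1/2}(\hat B_{\rm reg}-B)=n^{1/2}\boldsymbol u'(\hat{\boldsymbol\beta}-\boldsymbol\beta_n)=\boldsymbol u'\hat{\boldsymbol R}^{-1}G_n(\boldsymbol Z_ne_n). \tag{A.3}
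$$

By Lemma 1, $\hat{\boldsymbol R}\to\boldsymbol R$ in probability, so (A.3) holds with probability tending to one. Since $\boldsymbol u'\boldsymbol R=P\boldsymbol Z'=\boldsymbol u'$, we have $\boldsymbol u'\hat{\boldsymbol R}^{-1}\to\boldsymbol u'$ in probability. By (A.2), $\boldsymbol Z_ne_n\to\boldsymbol Ze$, where $e=Y-\boldsymbol Z'\boldsymbol\beta=U-B$. Lemma 1 then shows that each coordinate of $G_n(\boldsymbol Z_ne_n)$ converges in distribution, the first to $\mathcal N(0,v(U))$. By Slutsky's theorem, this is also the limit of (A.3).

The argument applies equally when the constant is the only predictor. Then $\boldsymbol R=1$, so A3 is automatic, the estimate is $\hat B$, and $U=Y$. $\square$

*Proof of Corollary 1.* We again treat both estimates together, taking $U=Y$ and $\beta_2=\cdots=\beta_k=0$ in the case of $\hat B$. Replace $\boldsymbol d$ by a positive vector $\boldsymbol x$ in $D$, $D_n$ and (2.1), leaving $P$ and $P_n$ unchanged. Let $\hat b_n(\boldsymbol x)$, $b_n(\boldsymbol x)$ and $b(\boldsymbol x)$ be the resulting first coordinates of $\hat{\boldsymbol\beta}$, $\boldsymbol\beta_n$ and $\boldsymbol\beta$. For large $n$, the last two are defined on a fixed ball around $\boldsymbol d$; outside it, set $b_n=B$. The quantity of interest is $T_n(\hat{\boldsymbol d})+S_n$, where
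$$
T_n(\boldsymbol x)=n^{1/2}\{\hat b_n(\boldsymbol x)-b_n(\boldsymbol x)\},\qquad S_n=n^{1/2}\{b_n(\hat{\boldsymbol d})-B\}.
$$

Along any nonrandom sequence $\boldsymbol x_n\to\boldsymbol d$, (A.2) holds with the same limits. The second equality in (A.3), and the argument after it, therefore give $T_n(\boldsymbol x_n)\xrightarrow{d}\mathcal N(0,v(U))$. Now $\hat{\boldsymbol d}$ is consistent and independent of the chains. It follows that, for each real $\xi$,
$$
E\big[\exp\{i\xi T_n(\hat{\boldsymbol d})\}\mid\hat{\boldsymbol d}\,\big]\to\exp\{-\xi^2v(U)/2\}\quad\text{in probability}. \tag{A.4}
$$

The entries of $\boldsymbol Z\boldsymbol Z'$ and $\boldsymbol ZY$, and their derivatives in $\boldsymbol x$, are jointly continuous in the proportions and $\boldsymbol x$. Near $(a_1,\ldots,a_k,\boldsymbol d)$ they are bounded by a fixed multiple of the original $1+Y$. By dominated convergence, $b_n$ and $b$ are differentiable near $\boldsymbol d$, and $\nabla b_n(\boldsymbol x_n)\to\boldsymbol\gamma=\nabla b(\boldsymbol d)$ whenever $\boldsymbol x_n\to\boldsymbol d$. Since $b_n(\boldsymbol d)=B$, the mean value theorem gives $S_n\xrightarrow{d}\mathcal N(0,q\boldsymbol\gamma'\boldsymbol\Sigma\boldsymbol\gamma)$. As $S_n$ is a function of $\hat{\boldsymbol d}$, (A.4) and bounded convergence yield
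$$
T_n(\hat{\boldsymbol d})+S_n\xrightarrow{d}\mathcal N\big(0,\,v(U)+q\boldsymbol\gamma'\boldsymbol\Sigma\boldsymbol\gamma\big).
$$

To find $\boldsymbol\gamma$, let $r_t=\nu_{h_t}/(d_tD)$, so that $P(gr_t)=E_tg$. The equation $P(Y-\boldsymbol Z'\boldsymbol\beta)=0$ holds identically in $\boldsymbol x$. Differentiating it in $x_t$ at $\boldsymbol d$, and using $P\boldsymbol Z=\boldsymbol u$, we get
$$
\gamma_t=P\Big(\frac{\partial Y}{\partial x_t}-\sum_{j\ge2}\beta_j\frac{\partial Z^{(j)}}{\partial x_t}\Big)=\frac{P\{(a_tU+\beta_t)r_t\}}{d_t}=\frac{a_tE_tU+\beta_t}{d_t}.
$$
For $\hat B$, this is $c_t$. For $\hat B_{\rm reg}$, the function $r_t=1+Z^{(t)}-\sum_{j\ge2}a_jZ^{(j)}$ is a linear combination of the predictors, and so is orthogonal under $P$ to the residual $U-B$. Thus $E_tU=B$, and $\gamma_t=w_t$. $\square$
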